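# A tight (2+ε)-approximation for single-machine coupled task scheduling minimizing the makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of coupled tasks with exact delays on a single machine. For the makespan objective, Ageev and Kononov gave a $3.5$-approximation in 2006 and excluded every factor below $2$ unless $\mathcal P=\mathcal{NP}$. We close this gap. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(2+\varepsilon)$-approximation for arbitrary processing and delay times. We also show that the lower bound holds even if all jobs but one have unit tasks. As a consequence, $2$ is also the threshold for the makespan factor in bi-objective approximation of the makespan and the sum of completion times, unless $\mathcal P=\mathcal{NP}$.

## 1 Introduction

In the coupled task problem (CTP), which goes back to Shapiro [16], every job uses a machine twice, and the time between the two uses is prescribed exactly. The standard example is a radar that emits a pulse and must be free to listen when the echo returns.

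The makespan is the most studied objective for CTP [10], but its approximability has remained open. Ageev and Kononov [4] placed the best achievable factor between $2$ and $3.5$, and we know of no improvement of either bound. The gap carries over to other objectives. Fischer and Györgyi [7] initiated the approximation of the sum of completion times and of both objectives together, and half of their bi-objective guarantees are built on the factor $3.5$. We show that the lower bound is the correct one.

Formally, an instance consists of jobs $\mathcal J=\{1,\dots,n\}$. Job $j$ has a first task of length $a_j>0$, a delay $L_j\ge0$ and a second task of length $b_j>0$, all integers. If it starts at $S_j\ge 0$, it occupies the machine during $[S_j,S_j+a_j)$ and $[C_j-b_j,C_j)$, where $C_j=S_j+a_j+L_j+b_j$. A schedule is feasible if all these intervals are disjoint, and its makespan is $C_{\max}=\max_jC_j$. Rounding all starting times down preserves feasibility, so we may rescale time and work with rational numbers.

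We write $p_j=a_j+b_j$ and call $p(J)=\sum_{j\in J}p_j$ the *volume* of a job set $J$. The largest delay is $L_{\max}$. A job set is scheduled *inside* $F\subseteq\mathbb R$ if its tasks are disjoint and contained in $F$. The measure of $F$ is $|F|$, and $x^+=\max\{x,0\}$. As in [7], the general problem is denoted by $1|(a_j,L_j,b_j)|C_{\max}$. A value without a subscript is common to all jobs, and the label $(p_j,L_j,p_j)$ denotes the variant with $a_j=b_j$.

Our main result is a $(2+\varepsilon)$-approximation for $1|(a_j,L_j,b_j)|C_{\max}$ (Theorem 3). It is deterministic and runs in polynomial time for every fixed $\varepsilon>0$, although the dependence on $\varepsilon$ is far too large for practical use. Theorem 1 gives a matching lower bound for three restricted variants, assuming $\mathcal P\neq\mathcal{NP}$. These variants and the general problem are the four cases left open in [7] for the sum of completion times.

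The algorithm schedules a constant number of large jobs optimally and fits the others around them. Exact delays make the second step difficult, because a schedule cannot be stretched to make room. Our tool is a packing theorem (Theorem 2). Suppose that the machine is available on a union $F$ of boundedly many intervals, and that all tasks are sufficiently short. Then almost all of the volume of a job set $J$ fits inside $F$, provided that

$$p(J)\le |F|/2\qquad\text{and}\qquad p(J)\le |F\cap(F-L_j)|\quad\text{for every }j\in J.$$

Each delay is tested on its own here, and no condition on the interaction of different delays is needed.

Section 2 reviews earlier work. Section 3 contains the lower bound and Section 4 the algorithm. Section 5 treats the bi-objective problem, and Section 6 lists open questions.

## 2 Literature review

Orman and Potts [13] showed that makespan minimization is strongly $\mathcal{NP}$-hard in many restricted variants. Yu et al. [18] proved this for unit tasks. Khatami et al. [10] survey the area, and Barbosa and Melo [5] describe recent computational work.

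The closest work to ours is that of Ageev and Kononov [4]. They obtain the factor $3.5$ in general and $2.5$ for $a_j=b_j$. They also prove that a $(2-\varepsilon)$-approximation for the latter case implies $\mathcal P=\mathcal{NP}$. Ageev and Baburin [1] give a $7/4$-approximation for unit tasks. For equal delays, Ageev and Ivanov obtain the factor $3$ and the lower bound $1.25$ in [2], and the factor $2.5$ in [3]. Theorem 3 improves all these upper bounds except the one for unit tasks.

Chen and Zhang [6] study the complexity of minimizing $\sum C_j$, and Kubiak [11] considers maximum lateness. Fischer and Györgyi [7] approximate $\sum C_j$ in several variants. They derive bi-objective guarantees by the method of Stein and Wein [17].

Some of our tools come from combinatorics. Lemma 5 adapts the semi-random method of Rödl [15], in the fractional form of Kahn [9], to intervals of arbitrarily different lengths. We derandomize it by pairwise independence, following Luby [12]. The hypothesis of Theorem 2 resembles that of rainbow matching theorems such as Pokrovskiy's [14], but we do not use those theorems.

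## 3 Complexity results

The lower bound of [4] concerns jobs with $a_j=b_j$. The following reduction gives the same bound with a single non-unit job, and so covers two more variants.

**Theorem 1.** *Let $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, none of $1|(1,L_j,b_j)|C_{\max}$, $1|(a_j,L_j,1)|C_{\max}$ and $1|(p_j,L_j,p_j)|C_{\max}$ has a polynomial-time $(2-\varepsilon)$-approximation, even if all jobs but one have unit tasks.*

*Proof.* Yu et al. [18] proved the following restricted form of numerical three-dimensional matching to be strongly $\mathcal{NP}$-complete.

**Instance:** Integers $z_1,\dots,z_n\ge2$ with sum $n(n+1)$.

**Question:** Are there permutations $\varphi,\psi$ of $\{1,\dots,n\}$ with $\varphi(j)+\psi(j)=z_j$ for all $j$?

Let $R>4n/\varepsilon$ be even. Create one large job with delay $0$ and task lengths $(1,R-1)$, $(R-1,1)$ or $(R/2,R/2)$, according to the variant. For each $j$, create a job with unit tasks and delay $R+z_j-2$. We translate schedules so that the large job occupies $[0,R)$.

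If the permutations exist, start job $j$ at $-\varphi(j)$. It completes at $R+\psi(j)$, so the schedule is feasible and has length $R+2n$.

Conversely, consider a schedule of length less than $2R$. No job $j$ can lie entirely on one side of the large job. Hence $j$ starts at some $-x_j$ and completes at some $R+y_j$, where $x_j,y_j\ge1$ and $x_j+y_j=z_j$. The $i$-th smallest $x_j$ is at least $i$, and the same holds for the $y_j$. Since $\sum_j z_j=n(n+1)$, both sequences are permutations of $\{1,\dots,n\}$.

The theorem follows because $(2-\varepsilon)(R+2n)<2R$. ∎

## 4 Approximation results

Section 4.1 gives two elementary procedures. Sections 4.2 and 4.3 pack small jobs almost without idle time in two opposite situations: nearly equal delays and scattered delays. Section 4.4 combines them into the packing theorem, and Section 4.5 gives the algorithm.

### 4.1 Two simple procedures

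The first procedure is a block construction in the spirit of [4]. It already gives the factor $3$. We will use it for jobs with very short delays.

**Lemma 1.** *Every job set $J$ can be scheduled in polynomial time with makespan at most $2p(J)+\max_{j\in J}L_j$.*

*Proof.* Index the jobs $1,\dots,n$ by non-decreasing delay. Let $x_j=\sum_{i<j}p_i+a_j$ and $x_0=L_0=0$. Starting with $t=n$, choose the smallest $s\in\{1,\dots,t\}$ with $x_t-x_s\le L_s$. Form the block $\{s,\dots,t\}$ and continue with $t=s-1$.

Within a block, let the first task of job $j$ end at $x_j$, up to a common translation. The first tasks are disjoint and end by $x_t\le x_s+L_s$, which is when the earliest second task starts. The second tasks are disjoint because $x_{j+1}+L_{j+1}\ge x_j+L_j+b_j$.

The block has length $\sum_{j=s}^tp_j+L_t$. The choice of $s$ gives $L_{s-1}\le x_t-x_{s-1}$, and hence
$$L_t\le (L_t-L_{s-1})+(x_t-x_{s-1}).$$
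Concatenating the blocks yields makespan at most $p(J)+L_n+x_n\le 2p(J)+L_n$. ∎

The second procedure uses a small reserved set, which will receive the jobs that the packing theorem leaves over. For an integer $r\ge2$, let
$$Z_r=\Big[1,\,1+\frac2r\Big)\ \cup\ \bigcup_{i=1}^{r+1}\Big[1+\frac ir,\ 1+\frac ir+\frac1{r^2}\Big).$$
Note that $Z_r\subseteq[1,2+2/r)$ and $|Z_r|\le4/r$.

**Lemma 2.** *Every job set with delays at most $1$ and volume at most $1/(10r^2)$ can be scheduled inside $Z_r$ in polynomial time.*

*Proof.* Insert the jobs by non-increasing $p_j$. For job $j$, let $i=\lceil r(a_j+L_j)\rceil\le r+1$. If its second task starts at $1+i/r+t$ with $0\le t\le1/(2r^2)$, then both tasks lie in $Z_r$.

An earlier job $j'$ excludes four open intervals of values of $t$, of total length $2p_{j'}+2p_j\le4p_{j'}$. The excluded values therefore have measure at most $4/(10r^2)<1/(2r^2)$. We take the smallest remaining value. ∎

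### 4.2 CTP with nearly equal delay times

Let $K>20$ be an integer. A job $j$ is *$K$-regular* if there are $g_j\in\{1,\frac12,\frac14,\dots\}$ and odd positive integers $\alpha_j,\beta_j$ such that
$$a_j=\alpha_jg_j,\qquad b_j=\beta_jg_j,\qquad L_j\in g_j\mathbb Z,\qquad \alpha_j+\beta_j\le K.$$
The pair $(\alpha_j,\beta_j)$ is its *shape*. There are at most $K^2$ shapes, but the number of different sizes is unbounded.

**Lemma 3.** *Let $1\le h\le K$ be an integer, $0<\omega\le\Delta$ and $\tau=\omega/K^6$. Let $W_0$ be a half-open interval of length $\omega$, and let $W_i=W_0+i\Delta$. Suppose that $J$ consists of $K$-regular jobs with $p_j\le\tau$ and $|L_j-\Delta|\le\tau$, and that $p(J)\le(1-20/K)h\omega$. Then $J$ can be scheduled inside $W_0\cup\dots\cup W_h$ in polynomial time.*

*Proof.* A *strip* of width $w$ consists of a subinterval of $W_0$ of length $w$ and its translates in $W_1,\dots,W_h$. We split $J$ into parts and give each part its own strip. When describing a strip, we take its intervals to be $[i\Delta,i\Delta+w)$ for $i=0,\dots,h$.

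Jobs with the same two task lengths form a *type*. A type is *frequent* if its volume is at least $\omega/K^3$. There are at most $K^4$ frequent types. All other jobs are *rare*.

*Frequent types.* Consider a type with task lengths $a,b$ and volume $v$. Sort its jobs by non-decreasing delay, and cut the list into groups $t=0,1,\dots$ of $h$ jobs each. The last group may be smaller.

Start the first job of group $t$ at $z_{t,0}=t(a+b)+2K\tau+b$, and start every further job of the group when its predecessor completes. Let $z_{t,i}$ be the completion time of its $i$-th job. The tasks of the group lie in the intervals $[z_{t,i}-b,z_{t,i}+a)$, $i\ge 0$.

We have $|z_{t,i}-z_{t,0}-i\Delta|\le2K\tau$ and $t(a+b)\le v/h$. So the interval with index $i$ lies in the $i$-th interval of a strip of width $v/h+5K\tau$. By the sorting, $z_{t+1,i}\ge z_{t,i}+a+b$, so different groups do not overlap.

*Rare jobs.* The sizes of the types of one shape differ by powers of two. Thus, for every $x>0$, the number of rare jobs with $p_j\ge x$ is at most
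$$K^2\cdot\frac{\omega}{K^3}\cdot\frac2x=\frac{2\omega}{Kx}.\tag{1}$$

List the rare jobs with $a_j\le b_j$ by non-increasing $p_j$, and let $v$ be their volume. We use a strip of width $w=v/h+2\omega/K+5\tau$ and process its intervals in the order $i=h,\dots,1$.

When we reach interval $i$, it contains only the first tasks placed in the preceding step. Let $A$ be their total length. Remove from the list the shortest prefix with $A+\sum b_j\ge v/h$, or the whole list if there is no such prefix. Call these jobs the *batch*. Since $a_j\le b_j$, induction gives $A+\sum b_j\le v/h+\tau$.

Sort the batch by non-increasing $a_j+L_j$. Beginning at $i\Delta+2\tau$, place its second tasks from left to right. Each goes to the earliest time after its predecessor at which it avoids the first tasks already present.

Let $x$ be the largest $p_j$ in the batch. Every idle gap created in this way is shorter than $x$ and ends at a first task. That task belongs to a rare job with $p_j\ge x$. By (1), the gaps have total length at most $2\omega/K$. Hence the second tasks end by $i\Delta+w-2\tau$.

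The first tasks of the batch consequently lie in interval $i-1$, which is still empty. If $j'$ follows $j$ in the batch, its second task starts at least $b_j$ later than that of $j$. By the sorting, $S_{j'}\ge S_j+b_j\ge S_j+a_j$. So the first tasks are disjoint as well.

The list is exhausted at the end. Otherwise each of the intervals $1,\dots,h$ would hold tasks of total length at least $v/h$, which already accounts for the whole volume $v$.

The rare jobs with $a_j>b_j$ are treated in the same way after reversing time. The total width of all strips is at most
$$p(J)/h+5K^5\tau+4\omega/K+10\tau\le\omega.\qquad\blacksquare$$

### 4.3 CTP with scattered delay times

A *placement* $e$ of a job is a position in which both tasks lie in $[0,3)$. We write $x_e$ and $y_e$ for the starting times of its two tasks. It *covers* the points of its two task intervals.

A *system* is an ordered job set with a finite set of placements for each job. It is *nested* if, for all jobs $i\le j$, every task interval of a placement of $j$ is contained in or disjoint from every task interval of a placement of $i$.

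For weights $f(e)\ge0$, the *mass* $\mu_j$ is the total weight of the placements of $j$. The total weight of those that cover $x$ is $\ell_j(x)$. The *load* is $\ell=\sum_j\ell_j$, and the *value* is $\operatorname{val}(f)=\sum_jp_j\mu_j$.

**Lemma 4.** *Consider a nested system with weights $f$ and with $a_j,b_j\ge p_j/D$ for all $j$. Let $u\ge0$ be a step function on $[0,3)$ that is constant on every task interval. In polynomial time one can find weights $f'\le f$ with masses at most $1$, load at most $u$, and*
$$\operatorname{val}(f')\ge\sum_jp_j\min\{\mu_j,1\}-D\int(\ell-u)^+ .$$

*Proof.* First scale every mass above $1$ down to $1$. This does not increase the load.

List the placements in job order and add them one at a time. Let $o_e(x)$ be the increase of $(\text{load}-u)^+$ at $x$ when $e$ is added. Then $0\le o_e\le f(e)$. The function $o_e$ vanishes outside the task intervals of $e$, and by nestedness it is constant on each of them.

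Put $f'(e)=f(e)-\max_xo_e(x)$. The load decreases by at least $\sum_eo_e$, which is its excess over $u$. The value lost at a placement $e$ of job $j$ is $p_j\max_xo_e(x)\le D\int o_e$. Summing over $e$ proves the lemma. ∎

The next lemma turns weights into a schedule.

**Lemma 5.** *For all $D\ge1$ and $\xi\in(0,1)$ there is $\theta_0>0$ with the following property. Consider a nested system of volume at most $2$ with weights $f_0$, and let $\bar p=\max_jp_j$. Suppose that*

1. *all masses and the load are at most $1$;*
2. *$a_j,b_j\ge p_j/D$ and $\ell_j\le Dp_j$ for all $j$;*
3. *$\bar p\le\theta_0$, and $L_j\ge\bar p$ for all $j$;*
4. *for every $L$, the jobs with $|L_j-L|\le2\bar p$ have volume at most $\theta_0$.*

*Then jobs of volume at least $\operatorname{val}(f_0)-3\xi$ can be feasibly scheduled using only placements of positive weight. For fixed $D$ and $\xi$, this takes deterministic polynomial time in the size of the weighted system.*

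*Proof.* Let $\theta_0=\eta^4$ for a sufficiently small rational $\eta>0$. Constants in $O(\cdot)$ depend only on $D$ and $\xi$. Cut the job order into $O(1/\eta)$ consecutive batches of volume at most $2\eta$. We process one batch per round.

We maintain weights $f$ for the unprocessed jobs and a step function $s:[0,3)\to(0,1]$ with three invariants.

- **(I1)** All masses are at most $1$, and no placement of positive weight meets a scheduled task.
- **(I2)** The function $s$ is constant on every task interval of an unprocessed job, and $\ell\le1-s$.
- **(I3)** For every placement, $f(e)\le f_0(e)\,s(x_e)s(y_e)/\xi^2$.

Initially $f=(1-\xi)f_0$ and $s=\xi$, which loses at most $2\xi$ in value. By (I3), we always have $\ell_j=O(p_j)$.

We show that in each round the scheduled volume plus $\operatorname{val}(f)$ decreases by at most $O(\eta^2)$. The total further loss is then $O(\eta)\le\xi$, which proves the lemma.

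*Sampling the batch.* Let $M$ be the number of jobs plus the number of placements. Take a prime $N\ge M/\eta^2$ of polynomial size and round all weights down to multiples of $1/N$. This preserves the invariants and costs at most $\eta^2$.

Each job $i$ of the batch now picks at most one of its placements, taking $e$ with probability $f(e)$. It does so according to the value of $u_1+iu_2\bmod N$, where $u_1,u_2$ are independent and uniform. The picks are pairwise independent, and there are only $N^2$ outcomes.

Let $X(x)$ be the number of picks covering $x$, and let $\lambda(x)=\mathbb EX(x)$. Then $\lambda=O(\eta)$, so we may assume $\lambda\le1/2$.

We schedule each pick that meets no pick of an earlier job of the batch. By nestedness, an earlier pick meets $e$ only if it covers $x_e$ or $y_e$. Given that $e$ is picked, this has probability $O(\eta)$. So the expected scheduled volume is at least the value of the batch minus $O(\eta^2)$.

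*Updating the weights.* Define
$$Y(x)=\frac{\mathbf 1[X(x)=0]}{1-\lambda(x)},\qquad \tilde s=\frac{s}{1-\lambda},\qquad \tilde f(e)=f(e)Y(x_e)Y(y_e),$$
where $e$ ranges over the placements of the later jobs. The functions $X,\lambda,Y$ and $\tilde s$ are constant on their task intervals. Thus $\tilde f$ vanishes on every placement that meets a pick. Also $\tilde s\le1$ because $\lambda\le1-s$, and (I3) holds for $\tilde f$ and $\tilde s$. It remains to control the new masses $\tilde\mu_j$ and the new load $\tilde\ell$.

*An averaging estimate.* Let $\nu$ be a fixed measure on $[0,3)$ of total mass at most $1$ that gives mass $O(\theta_0)$ to every interval of length $\bar p$. We claim that
$$\mathbb E\Big|\int(Y-1)\,d\nu\Big|=O(\eta^2).\tag{2}$$
Indeed,
$$Y-1=\frac{\lambda-X}{1-\lambda}+\frac{(X-1)^+}{1-\lambda}.$$
The second term contributes $O(\eta^2)$, since $\mathbb E(X-1)^+\le\mathbb E\binom X2\le\lambda^2/2$.

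The integral of the first term is $\sum_i(\mathbb EA_i-A_i)$, where $A_i$ is the $\nu$-integral of $1/(1-\lambda)$ over the points covered by the pick of $i$. The $A_i$ are pairwise independent, $0\le A_i=O(\theta_0)$, and $\sum_i\mathbb EA_i\le1$. So their sum has variance $O(\theta_0)=O(\eta^4)$, and (2) follows.

*The load.* Fix $x$. For each later placement $e$ covering $x$, put mass $f(e)$ at the start of its other task. The resulting measure $\nu_x$ has total mass at most $1-s(x)-\lambda(x)$.

If job $j$ contributes to an interval of length $\bar p$ with midpoint $z$, then $L_j$ is within $2\bar p$ of $|z-x|$. By assumption 4 and $\ell_j=O(p_j)$, estimate (2) applies to $\nu_x$. Moreover,
$$\tilde\ell(x)=Y(x)\int Y\,d\nu_x\le1-\tilde s(x)+2\Big|\int(Y-1)\,d\nu_x\Big|.$$
Therefore
$$\mathbb E\int\big(\tilde\ell-(1-\tilde s)\big)^+=O(\eta^2).\tag{3}$$

*The masses.* For a later job $j$, summing over its placements gives
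$$\tilde\mu_j-\mu_j=\sum_ef(e)\Big[(Y(x_e)-1)+(Y(y_e)-1)+(Y(x_e)-1)(Y(y_e)-1)\Big].$$
Let $\nu$ put mass $f(e)$ at $x_e$ for each placement $e$ of $j$. The first tasks starting in an interval $I$ of length $\bar p$ lie in an interval of length $2\bar p$. Integrating $\ell_j$ over the latter gives $a_j\nu(I)=O(\bar p\,p_j)$, so $\nu(I)=O(\theta_0)$. Thus (2) bounds the first of the three sums. The second is bounded in the same way.

For the third, we use $|Y-1|\le2\lambda+X$. Pairwise independence gives
$$\mathbb E\big|(Y(x_e)-1)(Y(y_e)-1)\big|\le O(\eta^2)+\sum_i\Pr[\text{the pick of }i\text{ covers }x_e\text{ and }y_e].$$
No single task covers both points, because $y_e-x_e>\bar p$. So job $i$ contributes only if $|L_i-(y_e-x_e)|\le\bar p$, and then it contributes $O(p_i)$. By assumption 4, the sum is $O(\theta_0)$. Hence
$$\mathbb E|\tilde\mu_j-\mu_j|=O(\eta^2).\tag{4}$$

Finally, apply Lemma 4 to $\tilde f$ with $u=1-\tilde s$. This restores all invariants. By (3) and (4), the later jobs lose $O(\eta^2)$ in expected value. We try all $N^2$ outcomes and keep the best one. ∎

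### 4.4 CTP with small tasks on a partially available machine

We will divide time periodically between groups of jobs. The next lemma finds a period such that the delays which are not almost multiples of it are spread out modulo it.

Let $\|x\|$ be the distance from $x$ to the nearest integer. Given $\gamma>0$, call job $j$ *resonant* for a pair of positive integers $(q,Q)$ if $\|qL_j\|\le\gamma/Q$.

**Lemma 6.** *For all $\gamma,\theta\in(0,1)$ there is $N$ with the following property. Given jobs of volume at most $2$ and a positive integer $q_0$, one can find in polynomial time integers $q\in[q_0,Nq_0]$ and $Q\in[\theta^{-2},N]$ such that, for every $c$, the non-resonant jobs with $\lfloor qQL_j\rfloor\equiv c\pmod Q$ have volume at most $\theta$.*

*Proof.* Let $R=\lceil2/\theta\rceil$ and $Q_R=\lceil\theta^{-2}\rceil$. For $i=R-1,\dots,0$, let $M_i=\lceil2Q_{i+1}/\gamma\rceil$ and $Q_i=M_i^2$. We begin with the pair $(q_0,Q_0)$.

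Suppose that $(q_i,Q_i)$ fails for a residue $c$. By Dirichlet's approximation theorem, there is an integer $1\le t\le M_i$ with $\|tc/Q_i\|\le1/M_i$. Set $q_{i+1}=tq_i$. Every job in the failing residue class satisfies
$$\|q_{i+1}L_j\|\le\frac1{M_i}+\frac{M_i}{Q_i}=\frac2{M_i}\le\frac{\gamma}{Q_{i+1}}.$$
Every previously resonant job stays resonant, since $M_i\gamma/Q_i\le\gamma/Q_{i+1}$.

So each failure increases the resonant volume by more than $\theta$, and there are fewer than $R$ failures. We may take $N=Q_0\prod_iM_i$. ∎

Define $\operatorname{cap}_F(L)=|F\cap(F-L)|$. This is the measure of the set of times $x$ for which both $x$ and $x+L$ belong to $F$.

**Theorem 2.** *For every $\zeta>0$ there is $\delta>0$ with the following property. Let $F\subseteq[0,3)$ be a union of at most $m$ intervals, and let $J$ be a job set with*
$$p(J)\le|F|/2,\qquad p_j\le\delta/m\quad\text{and}\quad p(J)\le\operatorname{cap}_F(L_j)\quad\text{for all }j\in J.$$
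*Then a subset of $J$ of volume at least $p(J)-\zeta$ can be scheduled inside $F$. For fixed $\zeta$ and $m$ and rational data, this takes deterministic polynomial time.*

*Proof.* Choose an integer $K$ such that $\xi=20/K\le\min\{\zeta,1\}/100$, and let $\gamma=K^{-6}$. Let $0<\theta\le\xi/3$ be sufficiently small in terms of $K$. Take $N$ from Lemma 6 and put $\delta=\gamma/(4KN^2)$. In this proof, constants in $O(\cdot)$ depend only on $K$.

Let $V=p(J)\le3/2$ and $n=|J|$. We may assume $V>\zeta$, so that $U:=V-8\xi\ge\xi$.

**Step 1: rounding the jobs.** First lengthen every second task by $\delta/(mn)$. Then choose a power of two $g_j$ with $2p_j/K\le g_j<4p_j/K$, and make three replacements:

- replace $L_j$ by the largest multiple of $g_j$ that is at most $L_j$;
- replace $a_j$ by the smallest odd multiple of $g_j$ that is at least $a_j$;
- replace $b_j$ by the smallest odd multiple of $g_j$ that is at least $b_j+g_j$.

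If we align the ends of the first tasks, the new tasks contain the original ones. The replacements increase $p_j$ by at most $5g_j\le\xi p_j$. The new jobs are $K$-regular, satisfy $p_j\le4\delta/m$, and have volume at most $V+2\xi\le2$.

From now on we work with the new jobs. It suffices to schedule all of them except for a volume of $20\xi$. We begin by discarding jobs until the volume is at most $(1-2\xi)U$. This costs at most $14\xi$.

**Step 2: dividing time and jobs.** Apply Lemma 6 with $q_0=Km$. Let $\omega=1/(qQ)$ and $\tau=\gamma\omega$. The choice of $\delta$ gives $p_j\le\tau$ for all $j$. We use the following terms.

- A *period* is an interval $[i/q,(i+1)/q)$ in $[0,3)$, with $i$ an integer.
- A *cell* is an interval $[i\omega,(i+1)\omega)$ in $[0,3)$, with $i$ an integer.
- The *core* of a cell is obtained by removing length $2\tau$ at both ends.
- A *lane* consists of all cells whose index has a given residue modulo $Q$.

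Let $F_1$ be the union of the periods contained in $F$, and let $F_2$ be the union of the cores of the cells in $F_1$. Then $|F\setminus F_2|\le2m/q+12\gamma\le\xi$. Changing $L$ by $t$ changes $\operatorname{cap}_F(L)$ by at most $m|t|$. Hence, for every $L$ within $1/q$ of an original delay,
$$\operatorname{cap}_{F_1}(L)\ge\operatorname{cap}_{F_2}(L)\ge V-3\xi.\tag{5}$$

The resonant jobs fall into the classes $H_k=\{j:|L_j-k/q|\le\tau\}$ for $k\ge0$. Call $H_k$ *heavy* if $k=0$ or $p(H_k)>\theta$. Jobs in no heavy class are *scattered*.

Scattered jobs with $L_j<\omega$ are non-resonant, so they have volume at most $\theta$. We discard them. Next, we discard the scattered jobs of every shape whose scattered volume is below $\xi/K^2$. Together this costs at most $2\xi$. Let $J_{\rm sc}$ be the set of remaining scattered jobs, and put $\pi=p(J_{\rm sc})/U$.

**Step 3: the heavy classes.** We claim that any one lane can take volume at least $U/Q$ from a given heavy class, or else all remaining jobs of that class.

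For $k=0$, Lemma 1 lets a cell take any subset of volume at most $(\omega-\tau)/2$. Unless the class runs out, greedy filling gives it volume at least $(1-\xi)\omega/2$. The lane has $q|F_1|$ cells in $F_1$, so it takes at least $(1-\xi)(V-\xi)/Q\ge U/Q$.

For $k\ge1$, let $\Delta=k/q$. Join two cells of the lane in $F_1$ if one is the translate of the other by $\Delta$. This gives disjoint paths with $q\operatorname{cap}_{F_1}(\Delta)$ edges in total. Delete every $(K+1)$-st edge of each path.

Unless the class runs out, Lemma 3 lets a remaining path with $h\ge1$ edges take volume at least $(1-\xi)h\omega-\tau\ge(1-2\xi)h\omega$. Since $\Delta$ is within $2\tau$ of an original delay, (5) shows that the lane takes at least $(1-3\xi)(V-3\xi)/Q\ge U/Q$. This proves the claim.

There are at most $2/\theta+1\le\xi Q$ heavy classes, and their total volume is at most $(1-2\xi-\pi)U$. They therefore fit into any set of at least $(1-\pi-\xi)Q$ lanes. It remains to schedule all but volume $4\xi$ of $J_{\rm sc}$ in at most $(\pi+\xi)Q$ lanes. We may assume $J_{\rm sc}\ne\emptyset$.

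**Step 4: weights for the scattered jobs.** A *candidate* of $j\in J_{\rm sc}$ is a placement that starts in $g_j\mathbb Z$ and has both tasks in $F_2$. Each task of a candidate lies in one core. The two cores are different, since $L_j\ge\omega$.

Let $n_j$ be the number of candidates of $j$. The set $F_2\cap(F_2-L_j)$ consists of at most $6/\omega$ intervals. If $[s,t)$ is one of them, every multiple of $g_j$ in $[s+a_j,t-b_j]$ is the end of the first task of a candidate. By (5),
$$n_jg_j\ge V-3\xi-(6/\omega)\cdot2\tau\ge U.\tag{6}$$
Also $n_j\le3/g_j$, which is polynomially bounded because of the lengthening in Step 1.

The *role* of a task records the shape of its job and whether it is the first or the second task. A task of job $j$ with role $\rho$ has length $\kappa_\rho g_j$, where $\kappa_\rho\le K$ is an odd integer determined by $\rho$. Let $v_\rho$ be the total length of the tasks of $J_{\rm sc}$ with role $\rho$. Every role that occurs has $v_\rho\ge\xi/K^3$.

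We make the following random choices, independently for all lanes and cells.

- Each lane is *open* with probability $\pi$.
- Each cell draws a role $\rho$ with probability $v_\rho/p(J_{\rm sc})$, and then a uniform *shift* $c\in\{0,\dots,\kappa_\rho-1\}$.

Consider a task of a candidate of $j$ that has role $\rho$ and starts at $x$. It is *accepted* if its lane is open, its cell has role $\rho$, and the shift $c$ of that cell satisfies $x-c\in\kappa_\rho g_j\mathbb Z$.

The integer $1/g_j$ is a power of two and $\kappa_\rho$ is odd, so exactly one shift works. The acceptance probability is therefore
$$\frac{v_\rho}{U\kappa_\rho}\ge\frac{\xi}{2K^4}.\tag{7}$$

A candidate is *valid* if both of its tasks are accepted. The tasks lie in different cells, so the probability of this is at least the product of the two acceptance probabilities. For a candidate $e$ of $j$, put
$$f(e)=\frac{\mathbf 1[e\text{ is valid}]}{n_j\Pr[e\text{ is valid}]}.$$
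By (6) and (7), $f(e)=O(1/n_j)=O(p_j)$.

All accepted tasks in one cell have the form $c+\kappa_\rho g_j[i,i+1)$ with $i\in\mathbb Z$ and the same $c$ and $\rho$. Hence the valid candidates form a nested system when the jobs are ordered by non-increasing $g_j$. For the same reason, at most one valid candidate of $j$ covers any given point. Thus $\ell_j=O(p_j)$.

**Step 5: masses and load.** Clearly $\mathbb E\mu_j=1$. Two candidates that share no lane have independent weights. A lane contains at most $3/(Qg_j)$ first tasks of candidates of $j$, and at most as many second tasks. By (6), each candidate of $j$ shares a lane with $O(n_j/Q)$ candidates of $j$. So $\operatorname{Var}\mu_j=O(1/Q)$, and
$$\mathbb E|\mu_j-1|=O(\theta).\tag{8}$$

Now fix $x\in[0,3)$. If its lane is closed, then $\ell(x)=0$. Otherwise, condition on the lane being open and on the role $\rho$ and the shift of the cell of $x$.

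Each job $j$ with a task of role $\rho$ has at most one candidate $e_j$ with an accepted task containing $x$. This candidate is determined by the conditioning. No other candidate contributes to $\ell(x)$.

The conditional probability that $e_j$ is valid equals its unconditional probability divided by $v_\rho/(U\kappa_\rho)$. By (6), the conditional mean of $\ell(x)$ is at most
$$\sum_j\frac{U\kappa_\rho}{n_jv_\rho}\le\sum_j\frac{\kappa_\rho g_j}{v_\rho}=1,$$
where the sums range over the jobs with a task of role $\rho$.

The weights $f(e_i)$ and $f(e_j)$ can be conditionally dependent only if their other tasks lie in the same lane. If that is the lane of $x$, they must also lie in the same cell. For fixed $j$, we bound the volume of the jobs $i$ for which this happens.

- Suppose that $i$ is non-resonant. The lanes of its two tasks are prescribed, which leaves two values for $\lfloor L_i/\omega\rfloor\bmod Q$. By Lemma 6, such jobs have volume at most $2\theta$.
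- Suppose that $i\in H_k$. Its tasks lie in cores, so their cell indices differ by exactly $kQ$. Its other task is thus in the lane of $x$, and the prescribed cell determines $k$. As $H_k$ is not heavy, such jobs have volume at most $\theta$.

Each covariance is $O(p_ip_j)$, so the conditional variance of $\ell(x)$ is $O(\theta)$. Consequently,
$$\mathbb E(\ell(x)-1)^+=O(\sqrt\theta).\tag{9}$$

**Step 6: the schedule.** Let
$$\Phi=\sum_{j\in J_{\rm sc}}p_j|\mu_j-1|+K\int(\ell-1)^+.$$
For small $\theta$, (8) and (9) give $\mathbb E\Phi\le\xi/2$. So $\Phi\le\xi$ with probability at least $1/2$. By Chebyshev's inequality, more than $(\pi+\xi)Q$ lanes are open with probability at most $1/(4\xi^2Q)\le1/36$.

Some outcome therefore has $\Phi\le\xi$ and at most $(\pi+\xi)Q$ open lanes. The number of outcomes is bounded in terms of $\zeta$ and $m$, so we can find one by enumeration. Lemma 4 with $u=1$ then gives weights $f_0\le f$ of value at least $p(J_{\rm sc})-\xi$.

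These weights satisfy assumptions 1 and 2 of Lemma 5, with a constant $D$ that depends only on $K$. We may thus require $\theta\le\theta_0/3$. Assumption 3 holds because $\bar p\le\tau\le\theta$ and $L_j\ge\omega$.

For assumption 4, consider the delays in an interval of length $4\bar p<\omega$. They give at most two values of $\lfloor L_j/\omega\rfloor$ and involve at most one class $H_k$. The corresponding scattered jobs have volume at most $3\theta$.

Lemma 5 now schedules all but volume $4\xi$ of $J_{\rm sc}$ in the open lanes. Step 3 schedules the heavy classes in the closed lanes. The total unscheduled volume is at most $20\xi\le\zeta$. ∎

### 4.5 The general CTP

Fix $\varepsilon\in(0,1]$. Let $r=\lceil8/\varepsilon\rceil$ and $\zeta=1/(10r^2)$, and take $\delta$ from Theorem 2.

**Algorithm 1**

**Input:** an instance of $1|(a_j,L_j,b_j)|C_{\max}$

**Output:** a feasible schedule

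1. Index the jobs by non-increasing $p_j$, and set $p_{n+1}=0$. Find the smallest $k\ge0$ with $p_{k+1}\le\delta\,p(\mathcal J)/(2k+r+3)$.
2. Schedule jobs $1,\dots,k$ with minimum makespan. Let $T$ be the maximum of this makespan, $p(\mathcal J)$ and $L_{\max}$. Rescale time so that $T=1$.
3. Let $B\subseteq[0,1)$ be the union of the scheduled tasks, and let $F=[0,2+8/r)\setminus(B\cup Z_r)$. Apply Theorem 2 to $F$ and $J=\{k+1,\dots,n\}$.
4. Schedule the remaining jobs inside $Z_r$ by Lemma 2.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1]$, Algorithm 1 is a deterministic polynomial-time $(2+\varepsilon)$-approximation for $1|(a_j,L_j,b_j)|C_{\max}$.*

*Proof.* The choice of $k$ implies $\sum_{i=0}^{k-1}\delta/(2i+r+3)\le1$. Since the harmonic series diverges, $k$ is bounded in terms of $\varepsilon$. Step 2 can therefore solve one linear program for each order of the $2k$ tasks. All three quantities that define $T$ are lower bounds on the optimal makespan.

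We check the hypotheses of Theorem 2. The set $F\subseteq[0,3)$ consists of at most $m=2k+r+3$ intervals, and $p_j\le\delta/m$ for all $j\in J$. Furthermore,
$$p(J)\le1-|B|\qquad\text{and}\qquad |F|\ge2-|B|\ge2p(J).$$

Now let $0\le L\le1$, and consider the times $x\in[1-L,\,2+8/r-L)$. They have measure $1+8/r$. For each of them $x+L\ge1$, so $x+L\notin B$. Thus $x$ and $x+L$ both lie in $F$ unless $x\in B\cup Z_r$ or $x+L\in Z_r$. Hence
$$\operatorname{cap}_F(L)\ge1+8/r-|B|-2|Z_r|\ge1-|B|\ge p(J).$$

So Theorem 2 applies and leaves volume at most $\zeta$, which Lemma 2 schedules. The sets $B$, $F$ and $Z_r$ are disjoint subsets of $[0,2+8/r)$. The schedule is therefore feasible and has makespan at most $(2+\varepsilon)T$. Steps 3 and 4 take polynomial time because $m$ is bounded in terms of $\varepsilon$. ∎

**Corollary 1.** *Unless $\mathcal P=\mathcal{NP}$, the infimum of the makespan approximation factors achievable in polynomial time is exactly $2$ for each of the variants $(a_j,L_j,b_j)$, $(a,L_j,b_j)$, $(a_j,L_j,b)$ and $(p_j,L_j,p_j)$.*

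## 5 Bi-objective approximation

A $(\rho_1,\rho_2)$-approximation returns a single schedule that is within the factor $\rho_1$ of the optimal makespan and within the factor $\rho_2$ of the optimal sum of completion times. As in [7], we use the following result.

**Proposition 1** (Stein and Wein [17]). *Suppose that deleting jobs from a schedule and concatenating schedules both preserve feasibility. Then an $\alpha$-approximation for $C_{\max}$ and a $\beta$-approximation for $\sum C_j$ yield an $(\alpha(1+t),\beta(1+1/t))$-approximation for every $t>0$.*

CTP has both properties. Hence the best makespan factor remains available when we also ask for a constant factor for $\sum C_j$.

**Theorem 4.** *For every fixed $\varepsilon\in(0,1]$, the problem $1|(a_j,L_j,b_j)|(C_{\max},\sum C_j)$ has a polynomial-time $(2+\varepsilon,120/\varepsilon)$-approximation. Unless $\mathcal P=\mathcal{NP}$, it has no polynomial-time $(\rho_1,\rho_2)$-approximation with a constant $\rho_1<2$.*

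*Proof.* The second statement follows from Theorem 1. For the first, any constant factor for $\sum C_j$ is enough, and we obtain a crude one by the standard doubling method [8].

Index the jobs by non-decreasing $p_j$, and let $d_j=2\sum_{i\le j}p_i+L_j$. Both $\sum_j\sum_{i\le j}p_i$ and $\sum_jL_j$ are lower bounds on the optimal sum of completion times [7, Lemmas 1 and 2]. So $\sum_jd_j$ is at most three times this optimum.

The jobs with $2^{k-1}<d_j\le2^k$ have volume at most $2^{k-1}$ and delays at most $2^k$. Lemma 1 schedules them within time $2^{k+1}$. Concatenating these schedules by increasing $k$ gives $C_j\le8d_j$, and hence a $24$-approximation.

Now apply Proposition 1 with $\alpha=2+\varepsilon/4$, $\beta=24$ and $t=\varepsilon/4$. ∎

For $t=\beta/\alpha$, both factors in Proposition 1 equal $\alpha+\beta$. Combining Theorem 3 with the algorithms of [7] gives, for example, the guarantees in Table 1.

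| Variant | $\beta$ from [7] | $\rho_1=\rho_2$ in [7] | $\rho_1=\rho_2$ with Theorem 3 |
|---|---|---|---|
| $(a,L_j,b)$ | $3$ | $6.5$ | $5+\varepsilon$ |
| $(a_j,L,b_j)$ | $3$ | $6$ | $5+\varepsilon$ |
| $(a,L_j,b)$ with $b\le a$ | $2$ | $5.5$ | $4+\varepsilon$ |

*Table 1: Balanced bi-objective factors.*

## 6 Conclusion

We have shown that, unless $\mathcal P=\mathcal{NP}$, the approximation threshold of single-machine coupled task scheduling with the makespan objective is $2$. Three simple lower bounds on the optimum suffice to reach it: the total processing time, the largest delay, and the optimal makespan of a constant number of the largest jobs.

We do not know whether the factor $2$ itself is attainable, or whether a practical algorithm can come close to it. It would also be interesting to make the second factor in Theorem 4 independent of $\varepsilon$. Finally, Ageev and Kononov [4] left a similar gap, between $1.5$ and $3$, for the two-machine flow shop with exact delays. Our results do not settle that case.

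## References

[1] A. A. Ageev and A. E. Baburin. Approximation algorithms for UET scheduling problems with exact delays. *Operations Research Letters* 35:533–540, 2007.

[2] A. Ageev and M. Ivanov. Approximating coupled-task scheduling problems with equal exact delays. *DOOR 2016*, LNCS 9869, 259–271, 2016.

[3] A. Ageev and M. Ivanov. An improved approximation algorithm for the coupled-task scheduling problem with equal exact delays. *MOTOR 2020*, LNCS 12095, 265–273, 2020.

[4] A. A. Ageev and A. V. Kononov. Approximation algorithms for scheduling problems with exact delays. *WAOA 2006*, LNCS 4368, 1–14, 2007.

[5] V. A. Barbosa and R. A. Melo. Constraint programming model and biased random-key genetic algorithm for the single-machine coupled task scheduling problem with exact delays to minimize the makespan. arXiv:2512.23150, 2025.

[6] B. Chen and X. Zhang. Scheduling coupled tasks with exact delays for minimum total job completion time. *Journal of Scheduling* 24:209–221, 2021.

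[7] D. Fischer and P. Györgyi. Approximation algorithms for coupled task scheduling minimizing the sum of completion times. arXiv:2207.00394, 2022.

[8] L. A. Hall, A. S. Schulz, D. B. Shmoys and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research* 22:513–544, 1997.

[9] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms* 8:149–157, 1996.

[10] M. Khatami, A. Salehipour and T. C. E. Cheng. Coupled task scheduling with exact delays: literature review and models. *European Journal of Operational Research* 282:19–39, 2020.

[11] W. Kubiak. On scheduling coupled tasks with exact delays to minimize maximum lateness. arXiv:2602.20010, 2026.

[12] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing* 15:1036–1053, 1986.

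[13] A. J. Orman and C. N. Potts. On the complexity of coupled-task scheduling. *Discrete Applied Mathematics* 72:141–154, 1997.

[14] A. Pokrovskiy. An approximate version of a conjecture of Aharoni and Berger. *Advances in Mathematics* 333:1197–1241, 2018.

[15] V. Rödl. On a packing and covering problem. *European Journal of Combinatorics* 6:69–78, 1985.

[16] R. D. Shapiro. Scheduling coupled tasks. *Naval Research Logistics Quarterly* 27:489–498, 1980.

[17] C. Stein and J. Wein. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Operations Research Letters* 21:115–122, 1997.

[18] W. Yu, H. Hoogeveen and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling* 7:333–348, 2004.
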